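# The Sequential Teaching Dimension of Deep Leaky ReLU Networks at Small Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential machine teaching asks for the fewest training examples that move a learner from its initial model to a target. For linear least squares, this number is estimated by $t_f/\eta$, where $\eta$ is the learning rate and $t_f$ is the minimum time for gradient flow. We show that deep networks obey a different law. Our learner is a bias-free leaky ReLU network with $L\ge2$ layers and input and hidden widths at least five. It takes one gradient step on the squared loss for each bounded example. For almost every pair of initial and target weights, the shortest exact teaching sequence has length $\Theta(\eta^{-1-1/L})$ as $\eta\to0$, provided there are at least two outputs. With one output, the length is $\Theta(\eta^{-1-1/L})$ or $\Theta(\eta^{-1-1/(L-1)})$, according to an explicit test on the last hidden layer. In the faster one-output case we also find the leading constant, assuming widths at least twelve and two explicit nondegeneracy conditions. It combines a scalar optimal control problem, solved in closed form, with a minimum-cost flow between neurons.

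## 1 INTRODUCTION

A sequential teacher knows the learner's update rule and chooses its examples one at a time (Liu et al., 2017). The least number of examples that produces a target model is the sequential counterpart of the teaching dimension (Goldman and Kearns, 1995). Lessard, Zhang and Zhu (2019) recognized this as a minimum-time control problem. For a linear least-squares learner they studied the gradient flow limit, and they estimated the teaching dimension by $T\approx t_f/\eta$. We ask what replaces this estimate when the learner is a deep network.

The learner has weights $\theta=(W_1,\dots,W_L)$, with $L\ge2$ and $W_l\in\mathbb R^{n_l\times n_{l-1}}$. It computes
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f(\theta,x)=z_L,$$
where $\sigma(t)=\max(t,\alpha t)$. Unless stated otherwise, $0<\alpha<1$ and $n_0,\dots,n_{L-1}\ge5$. Given an example with $\|x\|\le1$ and $\|y\|\le1$, the learner updates
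$$\theta^+=\theta-\eta\nabla_\theta\tfrac12\|f(\theta,x)-y\|^2. \tag{1}$$
At a kink it may use any slope in $[\alpha,1]$. Other bounds on $x$ and $y$ reduce to these by rescaling. We write $T_\eta(\theta_0,\theta_\star)$ for the least number of steps that takes $\theta_0$ exactly to $\theta_\star$.

Gradient flow cannot solve this problem. It conserves each neuron's *imbalance*, the squared norm of its incoming weights minus that of its outgoing weights (Du et al., 2018). Hence $t_f=\infty$ for almost every target. A discrete step at bounded weights changes the imbalance by $O(\eta^2)$, which suggests $T_\eta\approx\eta^{-2}$. The teacher can often do much better by first making the weights very large, changing the imbalance there, and then returning.

Exact teaching dimensions are known for batch linear learners (Liu and Zhu, 2016), and greedy heuristics have been proposed for sequential neural learners (Liu et al., 2021). Marcotte et al. (2023) study the conservation laws of gradient flow through Lie brackets. Kunin et al. (2021) and Ziyin et al. (2023) describe how finite steps and noise break them. The closest work is by Yi and You (2026). They classify local conservation laws for flow and for steps in linear networks and, under activation conditions, in ReLU networks. For linear networks they combine motion inside a balance level with the quadratic drift of a step to reach an open set of weights, and they exhibit an irreversible quantity. We use the same two mechanisms. Their results are local and do not give the time needed to reach a prescribed target with bounded data.

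### 1.1 Main Contributions

1. We determine the order of $T_\eta$ as $\eta\to0$ for the learner (1), at every depth and for almost every pair of weights. To our knowledge, these are the first matching bounds on the sequential teaching dimension of a deep network.
2. We prove a lower bound with an explicit leading constant for all pairs and all widths, including ReLU and linear networks. For one-output leaky ReLU networks satisfying the conditions of Theorem 2, we construct a teacher that attains it.

Section 2 collects the control tools. Section 3 states the theorems and proves the lower bounds, and Section 4 constructs the teachers.

## 2 TOOLS FROM GEOMETRIC CONTROL

### 2.1 Orbits

Consider a family of smooth vector fields, each defined on an open subset of a manifold. A *word* is a finite composition of their flows, with durations of either sign. The *orbit* of a point is the set of its images under words.

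The orbit theorem (Sussmann, 1973; Stefan, 1974) states that each orbit is a connected immersed submanifold, whose tangent spaces are spanned by the pushforwards of the fields under words. We use three standard consequences.

- An orbit of positive measure is open.
- A smooth vector field that is tangent to the orbits throughout an open set has its local flow inside orbits.
- Any two points of an orbit are joined by a word whose endpoint is a submersion into the orbit as a function of the durations. We say that such a word has *full rank*.

Countably many fields generate the same orbits, so the orbit relation is measurable.

### 2.2 Exact Discretization

To *execute* a flow with mesh $\beta$ means to take Euler steps of size $\beta$, followed by one shorter step. The endpoint is continuous in the start, the duration and the mesh. Its error is $O(\beta)$, locally uniformly.

Brouwer's theorem removes this error. If $\Psi$ is a submersion at $t_0$, then every continuous map that is sufficiently uniformly close to $\Psi$ on a fixed small ball around $t_0$ covers a fixed neighborhood of $\Psi(t_0)$. We call this the *covering principle*.

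## 3 TEACHING DEEP NETWORKS: THREE REGIMES

Matrix norms are Frobenius norms. Let $e=y-f(\theta,x)$, and let $S_l$ be the diagonal matrix of slopes in layer $l$. Backpropagation gives
$$\delta_L=e,\qquad \delta_l=S_lW_{l+1}^\top\delta_{l+1},\qquad W_l^+=W_l+\eta\,\delta_lh_{l-1}^\top .$$
The imbalance of hidden neuron $(l,j)$ is
$$D_{l,j}(\theta)=\|\mathrm{row}_jW_l\|^2-\|\mathrm{col}_jW_{l+1}\|^2 .$$
Put $g_l=\|\delta_l\|^2\|h_{l-1}\|^2$ and $Q(\theta,x,e)=D(\nabla_\theta\langle e,f\rangle)$, with $e$ held fixed in the gradient. Expanding squares and using $S_lz_l=h_l$ gives
$$D(\theta^+)-D(\theta)=\eta^2Q,\qquad Q_{l,j}=\delta_{l,j}^2\|h_{l-1}\|^2-h_{l,j}^2\|\delta_{l+1}\|^2, \tag{2}$$
$$\|W_l^+\|^2-\|W_l\|^2=2\eta\langle e,f\rangle+\eta^2g_l,\qquad \langle e,f\rangle\le\|e\|-\|e\|^2. \tag{3}$$
The last inequality limits how fast the weights can grow. It is the analogue of the growth rate in Regime IV of Lessard et al. (2019).

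Let $\Delta=D(\theta_\star)-D(\theta_0)$. When $n_L=1$, write $a=W_L$. In that case call the pair *ascending* if, for every $j$,

- $\Delta_{L-1,j}>0$, and
- $a_j$ has the same sign in $\theta_0$ and $\theta_\star$ whenever $D_{L-1,j}(\theta_\star)<0$.

**Theorem 1.** *For Lebesgue-almost every pair $(\theta_0,\theta_\star)$, the following hold as $\eta\to0$. The constants may depend on the pair, the architecture and $\alpha$.*

- ***Regime I.*** *If $n_L\ge2$, reaching some network that computes exactly the function $f(\theta_\star,\cdot)$ takes $\Theta(\eta^{-1})$ examples.*
- ***Regime II.*** *If $n_L\ge2$, or if $n_L=1$ and the pair is ascending, then $T_\eta=\Theta(\eta^{-1-1/L})$.*
- ***Regime III.*** *If $n_L=1$ and the pair is not ascending, then $T_\eta=\Theta(\eta^{-1-1/(L-1)})$.*

The constant in Regime II involves a transport problem. Form a graph with a source at level $0$, the hidden neurons at levels $1,\dots,L-1$, and a sink at level $L$. Draw an edge from every node to every node one or two levels above it. Let $\gamma(\Delta)$ be the least sum of nonnegative edge flows for which inflow minus outflow equals $\Delta$ at every hidden neuron. The function $\gamma$ is finite, sublinear, and positive away from zero. Also set
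$$I_L=\int_0^1\sqrt{1-t^{L-1}}\,dt,\qquad c_L=L\Big(\frac{2I_L}{L-1}\Big)^{1-1/L}.$$
Call $\Delta$ *spread* if, in each hidden layer, no neuron carries more than half of the total positive part of $\Delta$ or more than half of its total negative part.

**Theorem 2.** *For every pair, all widths and every $\alpha\in[0,1]$,*
$$\liminf_{\eta\to0}\ \eta^{1+1/L}\,T_\eta\ \ge\ c_L\,\gamma(\Delta)^{1/L}. \tag{4}$$
*Now let $0<\alpha<1$, $n_L=1$ and $n_0,\dots,n_{L-1}\ge12$. For almost every ascending pair such that $\Delta$ is spread and $\theta_0$ has output weights of both signs,*
$$T_\eta=(1+o(1))\;c_L\,\gamma(\Delta)^{1/L}\,\eta^{-1-1/L}. \tag{5}$$

For $L=2$, formula (5) reads $T_\eta\sim\frac4{\sqrt3}\big(\sum_j\Delta_{1,j}\big)^{1/2}\eta^{-3/2}$. At every depth, the leading term in (5) depends on the two networks only through $\Delta$.

The rest of this section proves the lower bounds. The arguments allow all widths and all $\alpha\in[0,1]$.

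**Lemma 3.** *Consider $T$ steps. Let $\rho_t=\max_l\|W_l\|^2$ at step $t$, and let $P=\rho_0+2\eta T$. If $\eta P^{L-1}\le1$, then $\rho_t\le P$ throughout and $\eta\sum_t\|e_t\|^2\le2P$.*

*Proof.* We have $g_l\le\|e_t\|^2\rho_t^{L-1}$. As long as $\rho_t\le P$, equation (3) gives
$$\rho_{t+1}-\rho_t\le\eta(2\|e_t\|-\|e_t\|^2)\le\eta\big(2-\tfrac12\|e_t\|^2\big).$$
Induction and summation give the two claims. ∎

**Lemma 4.** *If $\sum_j\max(\|\mathrm{row}_jW_l\|^2,\|\mathrm{col}_jW_{l+1}\|^2)\le r$ in every hidden layer and $\|x\|\le1$, then $\gamma(Q(\theta,x,e))\le\|e\|^2r^{L-1}$.*

The proof is in the appendix.

**Proof of (4).** We may assume $T=O(\eta^{-1-1/L})$, so that $P=O(\eta^{-1/L})$. Lemma 3 gives $\sum_t\eta^2g_l\le2\eta P^L=O(1)$. By (2), $D(\theta_t)$ stays bounded. Put
$$r_t=C+2\eta\sum_{i<t}\langle e_i,f(\theta_i,x_i)\rangle .$$
By (3), for a large constant $C$ the hypothesis of Lemma 4 holds at step $t$ with $r=r_t$. Both $r_0$ and $r_T$ are $O(1)$. Each increment is at most $2\eta(1+P^{L/2})^2=O(1)$ in absolute value.

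Let $R=\max_tr_t$ and $\omega(r)=\sqrt{1-(r/R)^{L-1}}$. For $p=1\pm\omega(r)$ and any real $b$,
$$(r/R)^{L-1}b^2+2p(b-b^2)=1-(1-pb)^2\le1. \tag{6}$$
Take $b=\|e_t\|$, and choose the sign in $p$ to be that of $r_{t+1}-r_t$. Since $p\ge0$, the inequality in (3) yields
$$\eta(r_t/R)^{L-1}\|e_t\|^2\le\eta-(r_{t+1}-r_t)-\omega(r_t)|r_{t+1}-r_t|.$$
The sequence $r_t$ travels from $O(1)$ to $R$ and back in bounded increments, and $\omega$ is decreasing. Therefore $\sum_t\omega(r_t)|r_{t+1}-r_t|\ge2I_LR-O(1)$. By (2), Lemma 4 and sublinearity,
$$\gamma(\Delta)\le\eta R^{L-1}\big(\eta T+O(1)-2I_LR\big)\le\eta\Big(\frac{\eta T+O(1)}{c_L}\Big)^L .$$
The last step maximizes over $R$. ∎

**Lower bounds in Theorem 1.** In Regime I, $o(1/\eta)$ examples move the weights by $o(1)$, while the two functions differ for almost every pair. Regime II follows from (4).

For Regime III, suppose $T=o(\eta^{-1-1/(L-1)})$ along some sequence of learning rates. Take a neuron $j$ in the last hidden layer, with row $w_j$, slope $\sigma'_j$ and imbalance $D_j=\|w_j\|^2-a_j^2$. Put $\kappa=\eta^2e^2\sigma_j'^2\|h_{L-2}\|^2$. By (2), Cauchy–Schwarz and Lemma 3,
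$$D_j^+\ge(1-\kappa)D_j,\qquad |a_j^+-a_j|\le\sqrt\kappa\,\|w_j\|,\qquad \sum_t\kappa_t\le2\eta P^{L-1}\to0 .$$
Thus $\Delta_{L-1,j}\ge0$. If $D_j$ ends negative, it is negative throughout. Then $|a_j^+-a_j|<|a_j|$ at every step, so $a_j$ keeps its sign. Outside a null set, the pair is therefore ascending. ∎

## 4 TEACHING METHODS

We work on the open set where no hidden row vanishes. It has coordinates $(u,d)$, where $u$ lists the directions of the hidden rows together with $W_L$, and $d=D(\theta)$. The row norms are recovered from the top layer downward. A *leaf* $M_d$ is a level set of $D$. We put $r(\theta)=\|W_L\|^2$.

An input is *regular* if no hidden preactivation vanishes. A *field* is the gradient $\nabla_\theta\langle e,f(\theta,x)\rangle$ evaluated at smooth, locally defined choices $e(\theta)$ and $x(\theta)$, with $x(\theta)$ regular. Fields are tangent to the leaves. When $n_L=1$, a field is *null* if $f(\theta,x(\theta))=0$. Null fields also preserve $r$, and we call their orbits *null orbits*.

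**Proposition 5.** *In every connected component of every leaf, one orbit has full measure.*

The proof is in the appendix. Call a point *good* if its orbit is open in its leaf. The good points of a component form one orbit. The set of all good points is invariant under scaling. It is open because full rank persists under perturbation, and it has full measure by Fubini's theorem.

**Base points.** In the coordinates $u$, the leaf $M_0$ is defined by the nonvanishing of every column of $W_2,\dots,W_L$. Each excluded set has codimension at least two, except $\{a_j=0\}$ when $n_L=1$. So $M_0$ is connected if $n_L\ge2$, and its components are indexed by the signs of $a$ if $n_L=1$.

Fix a good *base point* $\varphi^\circ=(u^\circ,0)$. Let $[s,d]$ be $s$ times the network with coordinates $(u^\circ,d/s^2)$. It has imbalance $d$, and it is good when $d/s^2$ is small.

Call $\theta$ *compatible* with $\varphi^\circ$ if it is good and has no zero entry. When $n_L=1$, we also require $a_j$ to have the same sign in both networks whenever $D_{L-1,j}(\theta)\le0$.

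A compatible $\theta$ lies in the orbit of $[s,D(\theta)]$ for large $s$. To see that they share a component, first scale up $W_L$ with the row directions fixed. If $n_L=1$, pass each wrongly signed $a_j$ through zero in turn. Its positive imbalance keeps its row nonzero, and the other output weights keep the lower rows nonzero. Finally, a path in $M_0$ to $\varphi^\circ$ lifts to $M_{D(\theta)}$ at large scale.

**Modes.** Let $\mathbf 1_j$ be the coordinate vector of a hidden neuron, and let it be zero for the source and the sink. The *modes* are the following nonzero vectors.

- **(M1)** $\mathbf 1_j-\mathbf 1_i$, where $j$ is two levels above $i$, or $i$ is the source and $j$ is at level 1.
- **(M2)** $\frac12(\mathbf 1_j+\mathbf 1_{j'}-\mathbf 1_i-\mathbf 1_{i'})$, for a pair $i\ne i'$ in one hidden layer and a pair $j\ne j'$ in the next. If $n_L\ge2$, also $-\frac12(\mathbf 1_i+\mathbf 1_{i'})$ for a pair in layer $L-1$.

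Let $\mathcal K$ be the convex cone they generate. Chains of (M1) modes give every $\mathbf 1_j$. Edges to the sink give $-\mathbf 1_i$ at level $L-2$, and also at level $L-1$ if $n_L\ge2$. Downward induction with (M2) gives $-\mathbf 1_i$ at the lower levels. So $\mathcal K$ is the whole space if $n_L\ge2$, and $\mathcal K=\{d:d_{L-1,j}\ge0\text{ for all }j\}$ if $n_L=1$.

**Lemma 6.** *Fix a component of $M_0$.*

*(a) For each mode, some positive multiple of it is a limit of vectors $Q(\varphi,x,f/\|f\|)$. Here $\varphi$ is a good point of the component, $x$ is a regular unit input, and $f=f(\varphi,x)\ne0$.*

*(b) Suppose $n_L=1$, the input and hidden widths are at least 12, and both output signs occur. Then the component contains a null orbit $\mathcal N$, open in $M_0\cap\{r=1\}$, with the following property. Each mode is a limit of vectors $Q(\varphi,x,1)$, where $\varphi\in\mathcal N$, $x$ is a regular unit input, $f(\varphi,x)=0$ and $\nabla_xf\ne0$.*

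The proof is in the appendix.

### 4.1 Three Subroutines

Write $\theta=s\varphi$ with $s\ge1$, and let $\varphi$ range over a compact subset of the domain of a field $X$. For a small constant $c$, one example produces the Euler step $\varphi\mapsto\varphi+\beta X(\varphi)$ in the following cases.

| Field | Available steps | Example used |
|---|---|---|
| any | $\lvert\beta\rvert\le c\eta/s^2$ | input shrunk by a factor of order $s^{-L}$ |
| null | $\lvert\beta\rvert\le c\eta s^{L-2}$ | input of constant size |
| $Z=-\nabla\frac12\lVert f(\cdot,x)\rVert^2$, $\lVert x\rVert=1$ | $0\le\beta\le\eta s^{2L-2}$ | a multiple of $x$, with label $0$ |

Indeed, input $bx$ and residual $b'e$ change $\varphi$ by $\eta bb's^{L-2}\nabla\langle e,f(\varphi,x)\rangle$, and they require the label $bs^Lf(\varphi,x)+b'e$.

Each Euler step changes $D(\theta)$ by $s^2\beta^2D(X)$. Hence a fixed word executed with mesh $c\eta/s^2$ uses $O(s^2/\eta)$ examples and changes $D(\theta)$ by $O(\eta)$.

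**STEER.** *Let $p,q$ be good points in one component. For $p',q'$ near $p,q$, all $s\ge1$ and small $\eta$:*

- *$sp'$ can be taught to a network with the same $u$-coordinates as $sq'$;*
- *$sq'$ can be taught from a network with the same $u$-coordinates as $sp'$.*

*Each task uses $O(s^2/\eta)$ examples and changes $D$ by $O(\eta)$.*

*Proof.* Execute a full-rank word from $p$ to $q$. For the first task, apply the covering principle to the final $u$-coordinates as a function of the durations. For the second, apply it to the whole endpoint as a function of the durations and the initial imbalance. ∎

**LIFT.** *Let $\theta$ be compatible with the base point. There is $s_0$ such that, for small $\eta$ and $s_0\le s\le1/\eta$, the network $\theta$ can be taught to some $[s,d]$ and from some $[s,d']$. Here $d,d'=D(\theta)+O(\eta\log s)$, and each task uses $O(s^2/\eta)$ examples.*

*Proof.* Write $s=2^ks'$ with $s'\in[s_0,2s_0]$. Use STEER between $\theta$ and $[s',D(\theta)]$, with constants that are uniform by compactness. Then use STEER between $\varphi^\circ$ and $2\varphi^\circ$ at scales $s',2s',\dots$. The costs form a geometric series. ∎

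**PUMP.** *Let $v$ be interior to $\mathcal K$. There are a constant $C$ and neighborhoods of $\varphi^\circ$ and $v$ with the following property. If $\varphi$ and $v'$ lie in these neighborhoods and*
$$C\eta\le\varepsilon\le\min(\eta s^{2L},s^2)/C, \tag{7}$$
*then $s\varphi$ can be taught exactly to $[s,\,D(s\varphi)+\varepsilon v']$ with at most $Cs^2/\eta$ examples.*

*Proof.* By Lemma 6(a), choose short arcs of fields $Z_k$ in the orbit of $\varphi^\circ$ such that the vectors $q_k=\int D(Z_k)\,dt$ approximate the modes in direction. If the approximation is close enough, the $q_k$ span, and $v=\sum b_k^\circ q_k$ with all $b_k^\circ>0$.

Join these arcs into a word from $\varphi^\circ$ to itself that ends with a full-rank subword. Let $t$ denote the durations in that subword, and $\Phi(t)$ the endpoint. For $b$ near $b^\circ$, execute arc $k$ with mesh $\varepsilon b_k/s^2$, which (7) permits. Execute everything else with mesh $c\eta/s^2$. This uses $O(s^2/\eta)$ examples.

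The final $u$-coordinates of the rescaled network, and the change in $D(\theta)$ divided by $\varepsilon$, are continuous in $(t,b)$. Together they equal
$$\Big(u(\Phi(t)),\ \sum_kb_kq_k\Big)+O\big(\varepsilon/s^2+\eta/\varepsilon+\|\varphi-\varphi^\circ\|\big).$$
The leading term is a submersion. For large $C$ and small neighborhoods, the covering principle gives the value $(u^\circ,v')$. ∎

### 4.2 Upper Bounds in Theorem 1

We may assume that $\theta_0$ and $\theta_\star$ are good, with no zero weight and no zero imbalance.

**Regime I.** Multiplying the weight from $i$ to $j$ by $\exp(\lambda_j-\lambda_i)$, with $\lambda=0$ on inputs and outputs, preserves the function. Suppose $\theta$ has no zero entry. As a function of $\lambda$, half the squared norm of the rescaled network has gradient $D$, a positive definite Hessian, and superlinear growth. So exactly one rescaling $\pi(\theta)$ lies in the leaf of $\theta_0$, and $\pi$ is a smooth submersion that fixes that leaf.

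For almost every $\theta_\star$, the point $\pi(\theta_\star)$ is good. Since $n_L\ge2$, it shares an orbit with $\theta_0$. Execute a full-rank word between them at $s=1$, and apply the covering principle to $\pi$ of its endpoint. ∎

**Regime II.** If $n_L=1$, give the base point the output signs of $\theta_0$. Both networks are compatible with it, and $\Delta$ is interior to $\mathcal K$. Take $s=(C/\eta)^{1/(2L)}$.

LIFT takes $\theta_0$ to some $[s,d]$, and takes some $[s,d']$ to $\theta_\star$, with $d'-d\to\Delta$. PUMP with $\varepsilon=1$ joins these two points. The total cost is $O(s^2/\eta)=O(\eta^{-1-1/L})$. ∎

**Regime III.** We first build one large step that makes the last hidden layer's imbalances negative. Let $\varsigma_j$ be the output signs of $\theta_\star$. Choose lower layers and a unit input, regular for those layers, such that $h=h_{L-2}$ has norm one. Complete them to a network $p$ with rows $w_j=2\varsigma_jh$ and output weights $a_j=-\varsigma_j$. Then $D_{L-1,j}(p)=3$ and $f<0$.

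Let $q=p+\beta Z(p)$ and $t=-\beta f$. At $q$,
$$a_j=\varsigma_j(2t\sigma_j'-1),\qquad D_{L-1,j}=3(1-t^2\sigma_j'^2).$$
For $t>1/\alpha$, the output signs are $\varsigma_j$ and these imbalances are negative. For all but finitely many $\beta$, the step is a local diffeomorphism at $p$. Fix such a $\beta$ with $t>1/\alpha$. Perturb $p$ so that both $p$ and $q$ are good and have no zero entries.

Take $s=(\beta/\eta)^{1/(2L-2)}$ and a large constant $K$. The teacher proceeds as follows.

1. Using a base point with the signs of $\theta_0$, LIFT $\theta_0$ to scale $Ks$.
2. PUMP with $\varepsilon=s^2$ and $v=D(p)$, to reach $s[K,D(p)]$.
3. STEER to $s(p+o(1))$. The point $p$ is compatible because its last hidden layer has positive imbalances.
4. Take the large step to $s(q+o(1))$. This uses one example.
5. Switch to a base point with the signs of $\theta_\star$, and STEER to $s[K,D(q)+o(1)]$.
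6. PUMP with $\varepsilon=s^2$ and $v=-D(q)$, to the point $[Ks,d']$ from which LIFT reaches $\theta_\star$. Then apply that LIFT.

Both choices of $v$ are interior to $\mathcal K$. For large $K$, condition (7) holds at scale $Ks$, and the rescaled starting points are close to their base points. The total cost is $O(s^2/\eta)=O(\eta^{-1-1/(L-1)})$. ∎

### 4.3 An Asymptotically Optimal Teacher

We now prove (5). The teacher must change the imbalance while the weights grow and shrink, and it must switch between modes in negligible time.

**Choosing the modes.** Take a flow of cost $\gamma=\gamma(\Delta)$. Since $\Delta_{L-1,j}>0$, any flow from level $L-1$ to the sink can be matched with flow entering the same neuron. Reroute it directly to the sink if it comes from level $L-2$, and through level $L-2$ if it comes from level $L-3$. This does not increase the cost.

Keep the totals between levels, but redistribute them proportionally so that neuron $(l,j)$ has inflow $\Delta_{l,j}^++b_l$ and outflow $\Delta_{l,j}^-+b_l$, with $b_l\ge0$. Because $\Delta$ is spread, no neuron has more than half of its layer's inflow or outflow. Any such distribution is a mixture of uniform distributions on pairs. Hence
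$$\Delta=\gamma\sum_k\pi_kq_k$$
for modes $q_k$ and a probability vector $\pi$.

**The limiting dynamics.** Let $s=\eta^{-1/(2L)}$, and let each example advance a clock $\tau$ by $\eta/s^2=\eta^{1+1/L}$. Use the component of $M_0$ with the signs of $\theta_0$. Lemma 6(b) provides points $\varphi_k\in\mathcal N$ whose drifts approximate $q_k$ as closely as we wish.

Near a compact segment of the ray through $\varphi_k$, the implicit function theorem gives regular unit inputs $x(\varphi,\zeta)$ with output $\zeta$. Let $G(\varphi,\zeta)$ be the weight gradient of $f$ at that input.

For a bounded control $e>0$, alternate the two examples
$$\big(x(\varphi,\pm(1-e)s^{-L}),\ \pm1\big).$$
Their residuals are $\pm e$. Each changes $\varphi$ by $\pm e\eta s^{L-2}G$ and changes $D(\theta)$ by $(\eta/s^2)e^2D(G)$. By Taylor expansion, the two together change $\varphi$ by
$$2(\eta/s^2)\big[e(1-e)\,\partial_\zeta G(\varphi,0)+O(s^{-2})\big].$$
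This is a convergent Euler scheme for $\dot\varphi=e(1-e)\partial_\zeta G(\varphi,0)$.

The derivatives of $D$ and $r$ along $G$ are $0$ and $2\zeta$. Differentiating in $\zeta$ shows that the limit stays in $M_0$ and satisfies
$$\dot r=2e(1-e). \tag{8}$$
While $\varphi/\sqrt r$ stays near $\varphi_k$, the imbalance of $\theta$ accumulates at a rate close to $e^2r^{L-1}q_k$.

**The optimal excursion.** We want to maximize the *gain* $\int e^2r^{L-1}d\tau$ under (8), starting and ending at $r=0$. Equality in (6) gives the control
$$e=\frac1{1+\omega(r)}\ \text{ while $r$ rises to $R$},\qquad e=\frac1{1-\omega(r)}\ \text{ while $r$ falls}.$$
Then $\dot r=\pm2\omega/(1\pm\omega)^2$. Integration by parts gives $\int_0^R(\omega^{-1}-\omega)\,dr=2I_LR/(L-1)$. The duration and gain are therefore
$$\int_0^R(\omega^{-1}+\omega)\,dr=\frac{2LI_L}{L-1}R,\qquad R^{L-1}\int_0^R(\omega^{-1}-\omega)\,dr=\frac{2I_L}{L-1}R^L .$$
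So a gain of $\gamma$ takes time $c_L\gamma^{1/L}$.

**Assembling the sequence.** Choose a good base point $\varphi^\circ\in\mathcal N$, and let $C$ be the PUMP constant for $v=\Delta$. Fix a small $\varepsilon>0$ and put $r_1=(C\varepsilon)^{1/L}$. Choose $R$ so that the part of the excursion with $r\ge r_1$ has gain $(1-\varepsilon)\gamma$. On this part the control is continuous and bounded.

Divide this part into short intervals, and assign them to modes so that mode $k$ receives the fraction $\pi_k$ of the gain. Start each interval at $\sqrt r\,\varphi_k$. If the intervals are short enough, $\varphi/\sqrt r$ remains in $\mathcal N$. A word of null fields therefore leads to the start of the next interval. Null words also connect both ends of the excursion to $\sqrt{r_1}\,\varphi^\circ$.

This finite program does not depend on $\eta$. Execute its null words with mesh $\eta/s$. They use $O(s/\eta)=o(s^2/\eta)$ examples and change $D(\theta)$ by $O(\eta s)=o(1)$.

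Now LIFT $\theta_0$ to scale $\sqrt{r_1}\,s$ and run the program. It ends at $\sqrt{r_1}\,s(\varphi^\circ+o(1))$. With sufficiently accurate modes and short intervals, the imbalance still needed before the final LIFT is $\varepsilon v'$, with $v'$ in the PUMP neighborhood of $\Delta$. Condition (7) holds for small $\eta$, since $\eta(\sqrt{r_1}s)^{2L}=C\varepsilon$. PUMP and LIFT then finish exactly at $\theta_\star$.

The two LIFT stages and the PUMP stage cost $O(r_1s^2/\eta)$, with a constant independent of $\varepsilon$. Letting $\eta\to0$ and then $\varepsilon\to0$ gives $\limsup\eta^{1+1/L}T_\eta\le c_L\gamma^{1/L}$. Together with (4), this proves (5). ∎

## 5 CONCLUDING REMARKS

In the setting of (5), optimal teaching of a deep network is governed by the scalar system (8) together with a transport problem. The teacher we construct raises the weights to size $\eta^{-1/(2L)}$, even though both endpoints are fixed.

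The results are asymptotic, and they assume that the teacher knows the weights and can supply exact real examples. We have not determined the leading constant for several outputs or in Regime III, and we have not treated biases. The lower bounds cover ordinary ReLU networks. The almost-everywhere upper bounds on $T_\eta$ cannot hold for them when $L\ge3$, because a second-layer neuron with only negative incoming weights never changes those weights.

## 6 Appendix

### Proof of Lemma 4

By homogeneity, take $r=\|e\|=1$. Then every $\|W_l\|\le1$. So $A_l=\|h_l\|^2$ is nonincreasing, $B_l=\|\delta_l\|^2$ is nondecreasing, and $g_l=A_{l-1}B_l$. Put $c=\langle e,f\rangle$.

In hidden layer $l$, write $Q_{l,j}=\mathrm{in}_j-\mathrm{out}_j$ as in (2), and let $t_l=\sum_j\min(\mathrm{in}_j,\mathrm{out}_j)$. Let $m_j$ be the maximum appearing in the hypothesis. Cauchy–Schwarz gives
$$\max(\mathrm{in}_j,\mathrm{out}_j)\le m_jA_{l-1}B_{l+1},\qquad (\delta_{l,j}z_{l,j})^2\le m_j\min(\mathrm{in}_j,\mathrm{out}_j).$$
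Since $\sum_jm_j\le1$ and $c=\sum_j\delta_{l,j}z_{l,j}$, we obtain
$$g_l+g_{l+1}-t_l\le A_{l-1}B_{l+1},\qquad c^2\le t_l\le\min(g_l,g_{l+1}). \tag{9}$$

**A feasible flow.** With $v_0=v_L=0$, maximize $\sum v_l$ subject to
$$0\le v_l\le t_l-c^2\quad(1\le l<L),\qquad v_{l-1}+v_l\le g_l-c^2\quad(1\le l\le L).$$
Send $v_l$ from level $l-1$ to level $l+1$. Send $g_l-c^2-v_{l-1}-v_l$ from level $l-1$ to level $l$.

Hidden level $l$ receives $g_l-c^2-v_l\ge g_l-t_l=\sum_jQ_{l,j}^+$. Its net inflow is $g_l-g_{l+1}=\sum_jQ_{l,j}$. These totals can therefore be distributed among the neurons to give a flow for $Q$.

**Its cost.** The cost is $\sum(g_l-c^2)-\sum v_l$. The constraint matrix consists of the incidence matrix of a path and an identity matrix, so it is totally unimodular. The dual program thus has a zero-one optimum. Consequently, for some $J\subseteq\{1,\dots,L\}$, the cost equals
$$\sum_{l\in J}(g_l-c^2)-\sum_{l,l+1\in J}(t_l-c^2).$$
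Split $J$ into maximal intervals $[p_i,q_i]$, for $i=1,\dots,k$. We may assume $k\ge1$. For $p_i\le l<q_i$, inequality (9) gives
$$g_{l+1}-t_l\le A_{l-1}(B_{l+1}-B_l)\le A_{p_i-1}(B_{l+1}-B_l).$$
After telescoping, the cost is at most $\sum_i(A_{p_i-1}B_{q_i}-c^2)$.

Freeze the slopes, and regard $c$ as a multilinear form in the blocks $N_i=W_{q_i}S_{q_i-1}\cdots W_{p_i}$. Its coefficient tensor is the tensor product of the intervening factors and the two end vectors. Every gap between intervals contains a weight matrix, so this tensor has norm at most one. Also $\|N_i\|\le1$ and $\|\nabla_{N_i}c\|^2=A_{p_i-1}B_{q_i}$. It suffices to show
$$\sum_i\|\nabla_{N_i}c\|^2-(k-1)c^2\le1 .$$

For unit blocks this is Bessel's inequality. It applies to the line through $N_1\otimes\cdots\otimes N_k$ and the $k$ subspaces obtained by replacing one factor with its orthogonal complement, which are mutually orthogonal. With directions fixed, the left side is affine in each $\|N_i\|^2$, and it is at most one when any block vanishes. The general case follows. ∎

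### Proof of Proposition 5

Fix a leaf. For $V=(W_{l+1},\dots,W_L)$, the *fibre* $F_l(V)$ consists of the points of the leaf with these upper layers. For $l<L$, the row norms of $W_l$ are constant on the fibre, and the row directions of layers $1,\dots,l$ are coordinates. The fibre $F_0$ is a point, and $F_L$ is the leaf.

For use in Lemma 6, we also treat the *null case*. There we allow only null fields, and $F_L$ means a level set of $r$ in the leaf. In either case, a manifold is *transitive* if one orbit contains almost all of it.

**Flexible configurations.** Call a point of $F_l$, $l<L$, *flexible* if the following holds for every $h\in\mathbb R^{n_l}$ without zero entries and every subspace $E\ni h$ of dimension at most three. Arbitrarily near the point in $F_l$, there is a network with an input $x$ such that

- $h_l(x)=h$,
- no preactivation in layers $1,\dots,l$ vanishes, and
- $E\subseteq\operatorname{range}(\partial h_l/\partial x)$.

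**Lemma 7.** *If $W_1,\dots,W_l$ have rank one and no zero entries, the point is flexible. Every component of $F_l(V)$, $l<L$, contains such a point.*

*Proof.* We prove the first claim by induction, the case $l=0$ being immediate. Write $W_l=pq^\top$, and let $S$ be the slope matrix given by the signs of $h$. Choose $h'\in q^\perp$ without zero entries. Choose a subspace $E'\subseteq q^\perp$ containing $h'$, with $\dim E'=\dim E$, and a linear map $A$ such that
$$Aq=0,\qquad Ah'=S^{-1}h,\qquad AE'=S^{-1}E .$$
Replace $W_l$ by $p'q^\top+\epsilon A$, with $p'$ near $p$ chosen to preserve the row norms. Keep the lower row directions, so that the lower layers remain of rank one. Then apply the induction hypothesis to $(h'/\epsilon,E')$.

For the second claim, perturb so that no entry vanishes. We deform each matrix separately, keeping its squared row norms $R_j$ and squared column norms $C_i$. Let $N$ be their common total. The squared entries range over a convex transportation polytope.

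If $R_j+C_i\le N$, entry $(j,i)$ vanishes somewhere in this polytope. Moving there and back lets us flip its sign alone. Any two of the remaining entries share a row or a column, since otherwise $2N<R_j+R_{j'}+C_i+C_{i'}\le2N$. So they all lie in one row or one column, and their signs extend to a rank-one sign pattern. Adopt that pattern, and move the squared entries to $R_jC_i/N$. ∎

**General position.** Assign a slope in $\{\alpha,1\}$ to each hidden neuron. Every preactivation in layers $l,\dots,L$, including the outputs, then becomes a linear form in $z_l$. Call $V$ *generic* if, under every assignment, any three or fewer of these forms are independent and, when $l<L$, the output forms have no zero coefficient. The empty $V$ is generic.

Fix a generic $V$, and let $\mathcal B$ be the manifold of matrices $W_l$ with the required row norms. For $l=L$, it is the whole matrix space, or a sphere in the null case. Regard the preactivations as forms in $h=h_{l-1}$, and add the coordinates of $h$ to the list. Say that $W_l$ is in *general position* if any three of these forms are independent, under every assignment.

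For a given triple, a dependence relation is a point of the projective plane. It prescribes $W_l^\top b$ for some $b\ne0$, and so it determines one row from the others. The exceptional matrices therefore form an algebraic subset of $\mathcal B$ of codimension at least $(n_{l-1}-1)-2\ge2$. The vanishing of an output coefficient is also a null condition. Hence $(W_l,V)$ is generic for almost every $W_l$.

In the null case we need one more notion. The *crossing condition* at layer $l<L$ requires, for each row $w$ of $W_l$, a list of closed balls in $w^\perp$ with two properties. Any choice of one point from each ball is a basis of $w^\perp$. The output, as a function of $h_{l-1}$, takes both signs on each ball. This is an open condition.

**Lemma 8.** *Let $\mathcal U'\subseteq\mathcal U$ be open in the leaf, and let $1\le l\le L$. Assume:*

1. *For generic upper layers, the components of $\mathcal U\cap F_{l-1}$ are transitive.*
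2. *Every point of $\mathcal U'$ is joined within $\mathcal U\cap F_{l-1}$ to a flexible point.*
3. *In the null case with $l<L$, the crossing condition at layer $l$ holds on $\mathcal U'$.*

*Then the components of $\mathcal U'\cap F_l(V)$ are transitive for every generic $V$.*

*Proof.* Write points of $F_l(V)$ as $(u,W)$, where $u$ now lists the lower row directions and $W=W_l$. Removing an algebraic set of codimension two does not disconnect a component. So it suffices to find a transitive neighborhood of each $(u^\circ,W^\circ)$ with $W^\circ$ in general position.

*Step 1: moving one row.* We isolate a neuron through the gradient jump at its kink, a device familiar from network identification (Rolnick and Kording, 2020).

Let $l<L$, and let $w$ be row $j$ of $W^\circ$. Consider vectors $h\in w^\perp$ whose coordinates and other hidden preactivations are all nonzero. In the null case, also require output zero.

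Such vectors span $w^\perp$. Without the null requirement, this follows directly from general position. With it, the zeros of the output at which a further form vanishes lie in finitely many subspaces of codimension two in $w^\perp$. In each crossing ball, a path from a negative value to a positive value can avoid these subspaces, and it supplies a suitable $h$.

Choose $E\ni h$ of dimension at most three on which $z_{l,j}$ is a nonzero form. In the null case, choose it so that $z_{l,j}$ and the output are independent on $E$. By assumption 2, realize $(h,E)$ in the component of $\mathcal U\cap F_{l-1}$ that contains $(u^\circ,W^\circ)$.

Near that network, the implicit function theorem gives inputs $x(\theta,\zeta)$ with $z_{l,j}=\zeta$, and with $f=0$ in the null case. We solve in a fixed affine line or plane of inputs, separately for the two signs of $\zeta$. The two pieces of $f$ differ by a multiple of $z_{l,j}$, so the solutions agree at $\zeta=0$.

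For small $\zeta\ne0$, the gradient of the first output $f_1$ at this input is the value of an allowed field. Its two limits as $\zeta\to0^\pm$ are therefore tangent to the orbit. Their difference is
$$(1-\alpha)\,\frac{\partial f_1}{\partial h_{l,j}}\;Y,\qquad Y=\nabla_\theta z_{l,j}\big|_{x=x(\theta,0)} .$$
The scalar factor is nonzero because $V$ is generic. Thus the local flow of $Y$ stays in orbits. It fixes $V$, and at the chosen network it moves $W$ only in row $j$, with velocity $h$.

For $l=L$, use the fields themselves. Their $W$-components are $eh^\top$, for any $h$ without zero entries, subject to $h\perp a$ in the null case.

In all cases we obtain vector fields $Y_1,\dots,Y_m$ near points $(u_k,W^\circ)$, whose $W$-components form a basis of the tangent space of $\mathcal B$.

*Step 2: joining the slices.* By compactness of paths, there are a connected open set $U$ containing $u^\circ,u_1,\dots,u_m$ and a neighborhood $B$ of $W^\circ$ with $U\times B\subseteq\mathcal U$. By assumption 1, for almost every $W\in B$, a single orbit $\lambda(W)$ contains almost all of $U\times\{W\}$.

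Let $\chi_k^t(W)$ be the $W$-component of the time-$t$ flow of $Y_k$ from $(u_k,W)$. Flows preserve null sets. By Fubini's theorem, we can therefore move each $u_k$ slightly so that $\lambda(\chi_k^t(W))=\lambda(W)$ for almost every $(t,W)$ near $(0,W^\circ)$.

The same identity then holds almost everywhere for the composition $\chi^t=\chi_m^{t_m}\circ\cdots\circ\chi_1^{t_1}$. The map $(t,W)\mapsto(\chi^t(W),W)$ is a local diffeomorphism. So $\lambda(W')=\lambda(W)$ for almost every pair near $(W^\circ,W^\circ)$. This gives the required transitive neighborhood. ∎

Proposition 5 follows by induction on $l$. Take $\mathcal U=\mathcal U'$ to be the whole leaf, and use Lemma 7 for assumption 2. ∎

### Proof of Lemma 6

**Thin networks.** We first use at most two nodes per level and set all other weights to zero. Choose nonnegative unit vectors $p_0,\dots,p_L$, and put $W_l=p_lp_{l-1}^\top$, $x=p_0$ and $e=p_L$. This network has $D=0$ and $r=1$. Unless specified below, each $p_l$ is a coordinate vector.

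To *cut* level $k<L$, take $p_k=(\cos\psi,\sin\psi)$ with $\psi\uparrow\pi/4$, and negate the outgoing weights of its second node. This multiplies the forward signals above level $k$, and the backward signals below it, by $\cos2\psi\downarrow0$. By (2), $Q$ tends to $\mathbf 1_j-\mathbf 1_i$, where $i$ and $j$ are the nodes used at levels $k-1$ and $k+1$. For $k=0$, the limit is $\mathbf 1_j$. This gives (M1).

For (M2) between levels $l-1$ and $l$, use $p=(1,1)/\sqrt2$ at both levels. With $v=(1,-1)/\sqrt2$, take
$$W_l=(vv^\top+\epsilon\,pp^\top)/\sqrt{1+\epsilon^2},\qquad\epsilon\downarrow0 .$$
The network remains balanced, and only $g_l$ survives in the limit. So $Q$ tends to the mode. In all these constructions, the neurons in use are strictly active, and $f$ is a small nonzero multiple of $e$.

When $n_L=1$, we must also match the prescribed output signs. Negating both $W_L$ and $e$ leaves $Q$ unchanged, so only two cases need attention.

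- For an (M2) mode ending on a pair with opposite output signs, cut both levels $L-2$ and $L-1$ instead. Again only $g_{L-1}$ survives.
- To cut level $L-1$ for an (M1) mode, use two neurons with opposite output signs. If all signs agree, which happens only in part (a), negate the second neuron's incoming weights instead, and let $\tan^2\psi\to1/\alpha$. Then $Q$ tends to $\cos^2\psi+\alpha^2\sin^2\psi$ times the mode, with $\psi$ at its limit.

**Part (a).** Add a small, strictly positive input-to-output flow to the squared weights. Choose the signs of formerly zero entries as required. This gives nearby points of the prescribed component of $M_0$. A further perturbation makes the network good and the input regular. The neurons in use keep their slopes, and the others contribute $o(1)$. Taking these perturbations small compared with $\|f\|$ proves (a).

**The null orbit.** A *wire* is a chain of one input coordinate and one neuron per hidden layer, joined by positive weights. All other weights at its nodes vanish, except its output weight. Call a point of $M_0$ *split* if it has four disjoint wires. The remaining nodes form its *body*.

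Set $\mathcal U_0=M_0$. Let $\mathcal U_l$ consist of the points of $\mathcal U_{l-1}$ with two properties:

- They satisfy the crossing condition at layer $l$, if $l<L$.
- They are joined within $\mathcal U_{l-1}\cap F_{l-1}$ to a point whose layers $1,\dots,l-1$ consist of four wires and a body of rank-one matrices without zero entries.

These sets are open, since a path of row directions persists when the upper layers are perturbed. The endpoint in the second property is flexible: the first part of Lemma 7 applies to the body, and the wires act bijectively. By Lemma 8, the components of $\mathcal U_L\cap\{r=1\}$ are transitive in the null case.

We show by induction that every split point lies in every $\mathcal U_l$. The body's row directions are constrained only by nonvanishing columns. So its lower layers can be deformed to rank one through split points, which gives the second property.

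For the crossing condition, the output as a function of $h=h_{l-1}$ has the form
$$f_{\rm body}(h_{\rm body})+\sum_{k=1}^4b_k\max(h_k,\alpha'h_k),\qquad b_k\ne0,\quad \alpha'=\alpha^{L-l}\in(0,1).$$
For each row $w$, at least three wire coordinates are free in $w^\perp$. Two of them, say 1 and 2, have coefficients of the same sign. The zeros $(\alpha'b_2,-b_1)$ and $(-b_2,\alpha'b_1)$, taken with $|b_k|$ in place of $b_k$, span their coordinate plane. Any vector of $w^\perp$ becomes a zero after adjusting coordinate 1. Hence the zeros span $w^\perp$. The output is strictly monotone in coordinate 1, so small balls around a basis of zeros verify the condition.

The split points with $r=1$ and the prescribed output signs form a connected set. For a fixed system of four wires, this follows from the description of the components of $M_0$, applied to the body. Given two systems, the width bound of 12 provides a third that is disjoint from both. Networks carrying two disjoint systems then link the corresponding sets.

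All these split points therefore lie in one component of $\mathcal U_L\cap\{r=1\}$. Let $\mathcal N$ be the null orbit of full measure in that component. It is open in $M_0\cap\{r=1\}$.

**Part (b).** Add four wires of small weight on unused nodes of the thin network. Take $\psi$ or $\epsilon$ so close to its limit that small nonzero wire inputs can cancel the output. Fill in the body with a much smaller positive flow, and perturb it and its input to make that input regular. Adjust one wire input so that $f=0$, and normalize so that $r=\|x\|=1$.

We obtain a split point with a regular input at which $f=0$, $\nabla_xf\ne0$, and $Q$ is as close to the mode as we wish. By the implicit function theorem, these properties persist at all nearby points of $M_0\cap\{r=1\}$, after a small adjustment of $x$. Almost all of those points lie in $\mathcal N$. ∎
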